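# On Combining Aspects in the Non-Monotonic Description Logic $\mathcal{ALC}{+}\mathbf T^+_{\min}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathcal{ALC}{+}\mathbf T^+_{\min}$ has one well-founded partial order, and one typicality operator, for each of several aspects. Concept satisfiability in its minimal models is $\mathsf{NExp^{NP}}$-complete for any number $k\ge 2$ of aspects. We determine the cost of combining aspects, by adding typicality operators for intersections of the orders. Consistency remains $\mathsf{ExpTime}$-complete. Concept satisfiability becomes $\mathsf{NExp^{NExp}}$-complete for two aspects, and this upper bound holds for any number of aspects if only the intersection of all orders is added. For three or more aspects and arbitrary intersections it is $\mathsf{Tower}$-complete, hence decidable but not elementary. As in $\mathcal{ALC}{+}\mathbf T^+_{\min}$, the input specifies which concepts are minimized. The lower bounds for concept satisfiability use no roles. We also obtain that concept circumscription is $\mathsf{Tower}$-hard in $\mathcal{ALC}$ with transitive roles and role conjunction.

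## 1 Introduction.

Description logics of typicality order the domain by a preference relation, and read $\mathbf T(A)\sqsubseteq C$ as saying that the most preferred instances of $A$ belong to $C$. The logic $\mathcal{ALC}{+}\mathbf T_{\min}$ (Giordano et al. 2013) draws defeasible conclusions by minimizing the atypical elements. With a single order, a class that is exceptional in one respect loses the default properties of its superclass in all other respects. Fernández Gil (2014) addressed this by giving each *aspect* its own order and its own operator. His logic $\mathcal{ALC}{+}\mathbf T^+_{\min}$ translates polynomially into concept-circumscribed $\mathcal{ALC}$ (Bonatti, Lutz and Wolter 2009), and concept satisfiability is $\mathsf{NExp^{NP}}$-complete for every number $k\ge2$ of aspects.

That logic cannot say that one element is more typical than another *overall*. Later work on multiple preferences therefore combines the orders into a global one, using variants of the Pareto rule (Gliozzi 2016; Giordano and Theseider Dupré 2020). These proposals use modular orders and a single typicality operator. Gliozzi leaves the addition of operators for the individual aspects to future work.

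We study the language that has both kinds of operator, keeping the partial orders and the minimal models of $\mathcal{ALC}{+}\mathbf T^+_{\min}$. For a set $S$ of aspects, $x$ is preferred to $y$ if it is preferred in every aspect of $S$. We call the resulting logic $\mathcal{ALC}{+}\mathbf T^\cap_{\min}$. The table shows the known result and ours; all entries are completeness results.

| Operators | Consistency | Concept satisfiability |
|---|---|---|
| single aspects, $k\ge2$ (Fernández Gil 2014) | $\mathsf{ExpTime}$ | $\mathsf{NExp^{NP}}$ |
| all combinations, $k=2$ | $\mathsf{ExpTime}$ | $\mathsf{NExp^{NExp}}$ |
| single aspects and the global combination, $k$ in the input | $\mathsf{ExpTime}$ | $\mathsf{NExp^{NExp}}$ |
| all combinations, $k\geq3$ fixed or in the input | $\mathsf{ExpTime}$ | $\mathsf{Tower}$ |

Combining aspects is thus free in the monotonic logic, but under minimization a third aspect makes reasoning non-elementary. The correspondence with circumscribed $\mathcal{ALC}$ then fails for every translation computable in elementary time. Our lower bounds for concept satisfiability need no roles and respect the usual syntactic restrictions on $\mathbf T$. The upper bounds hold even when those restrictions are lifted.

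The closest technical precedent is the work of Lutz and Manière (2024). They show that circumscription of unary predicates is $\mathsf{Tower}$-complete in the guarded fragment, but no harder than in $\mathcal{ALC}$ in the two-variable fragment. We use two of their ideas: passing from small models to small minimal models by keeping rare types intact, and using a minimized set to force an exponentially larger one. The new work is to do both with nothing but transitive binary relations, and to find the exact bound for the global combination.

## 2 The logic $\mathcal{ALC}{+}\mathbf T^+_{\min}$.

Let $[k]=\{1,\dots,k\}$ be the set of aspects. *Classical* concepts are those of $\mathcal{ALC}$. *Extended* concepts are Boolean combinations of classical concepts and concepts $\mathbf T_i(A)$, where $A$ is a concept name. A knowledge base $\mathcal K$ consists of

- inclusions $C\sqsubseteq D$ and $\mathbf T_i(A)\sqsubseteq D$, with $C,D$ classical, and
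- assertions $r(a,b)$ and $C_e(a)$, with $C_e$ extended.

A complex concept under a typicality operator stands for a fresh name that is defined to be equivalent to it.

**Definition 1 (Interpretations).** An interpretation $\mathcal I$ is an $\mathcal{ALC}$ interpretation together with well-founded strict partial orders $<_1,\dots,<_k$ on $\Delta^{\mathcal I}$. The concept $\Diamond_iA$ holds at $x$ if some $y<_ix$ is in $A^{\mathcal I}$. The concept $\mathbf T_i(A)$ is interpreted as $A\sqcap\neg\Diamond_iA$.

Well-foundedness is equivalent to the Smoothness Condition of Fernández Gil (2014), and $\Diamond_iA$ is written $\neg\Box_i\neg A$ there. We interpret only the individual names in the input. Our arguments work with and without the unique name assumption.

The input also contains a finite set $\mathcal L$ of pairs $(i,A)$ that says what is minimized. As in Fernández Gil (2014), it need not cover all typicality concepts in $\mathcal K$.

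**Definition 2 (Minimal models).** The *label* of $x$ is $\lambda_{\mathcal I}(x)=\{(i,A)\in\mathcal L\mid x\in(\Diamond_iA)^{\mathcal I}\}$. We write $\mathcal J\preceq\mathcal I$ if the two interpretations have the same domain, agree on individual names, and satisfy $\lambda_{\mathcal J}(x)\subseteq\lambda_{\mathcal I}(x)$ for all $x$. We write $\mathcal J\prec\mathcal I$ if moreover some inclusion is strict. A model $\mathcal I$ of $\mathcal K$ is *minimal* if $\mathcal K$ has no model $\mathcal J\prec\mathcal I$.

Consistency, concept satisfiability, subsumption and instance checking all refer to minimal models.

## 3 Extending $\mathcal{ALC}{+}\mathbf T^+_{\min}$ with combined aspects.

**Definition 3 (The logic $\mathcal{ALC}{+}\mathbf T^\cap_{\min}$).** For $\emptyset\ne S\subseteq[k]$ let ${<_S}=\bigcap_{i\in S}{<_i}$. The operators $\Diamond_S$ and $\mathbf T_S$ are defined from $<_S$ as in Definition 1. They may be used wherever those for single aspects may, and $\mathcal L$ may contain pairs $(S,A)$. An input is *flat* if every set $S$ in it is a singleton or $[k]$.

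For $k=2$ every input is flat. The relation $<_S$ is the Pareto combination of the reflexive closures of the $<_i$ with $i\in S$. It is again a well-founded strict partial order, so $\mathbf T_S$ is a typicality operator in the original sense. We write $\mathbf T_{12}$ for $\mathbf T_{\{1,2\}}$, and so on.

**Example 4.** Let aspects 1 and 2 concern flight and plumage. The inclusion $\mathbf T_{12}(\mathsf{Bird})\sqsubseteq\mathsf{Healthy}$ says that for each unhealthy bird, one and the same bird is more typical in both aspects. The two inclusions $\mathbf T_i(\mathsf{Bird})\sqsubseteq\mathsf{Healthy}$, $i=1,2$, are together strictly weaker, since they allow a different bird for each aspect.

A knowledge base is *unrestricted* if $\mathbf T_S(A)$ and $\Diamond_SA$ may occur as subconcepts anywhere in it. Some uses of $\Diamond_S$ are available in the ordinary syntax. By well-foundedness, for classical $X,Y$ the *demand* $X\sqsubseteq\Diamond_SY$ is equivalent to $\mathbf T_S(X\sqcup Y)\sqsubseteq\neg X$.

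## 4 Complexity of reasoning in $\mathcal{ALC}{+}\mathbf T^\cap_{\min}$.

The class $\mathsf{NExp^{NExp}}$ is nondeterministic exponential time with a $\mathsf{NExp}$ oracle, where queries may be exponentially long. It contains $\mathsf{2NExp}$, whereas $\mathsf{NExp^{NP}}\subseteq\mathsf{ExpSpace}$. The class $\mathsf{Tower}$ consists of the problems solvable in time bounded by a tower of exponentials of elementary height. Hardness for it refers to elementary reductions (Schmitz 2016).

### 4.1 Upper Bound.

Filtration does not work in our setting. Merging two elements of the same type can join a $<_1$-path and a $<_2$-path, and so create a new pair in $<_{12}$. We therefore unravel a model, and then fold it without joining such paths.

Fix an unrestricted knowledge base $\mathcal K$, a set $\mathcal L$ and a query, of total size $n\ge k$. Let $E$ be the set of pairs $(S,A)$ that belong to $\mathcal L$ or occur as $\mathbf T_S(A)$ or $\Diamond_SA$. Let $\mathsf{cl}$ consist of all subconcepts of the input, together with $A$ and $\Diamond_SA$ for $(S,A)\in E$. The *type* $\mathsf{tp}(x)$ of an element is the set of concepts in $\mathsf{cl}$ that it satisfies. The type determines the label.

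Let $\mathcal I$ be a model of $\mathcal K$. Let $X\subseteq\Delta^{\mathcal I}$ be a finite set that contains all named elements and an instance of every type realized in $\mathcal I$.

**Definition 5 (Witness graphs).** Consider a graph whose nodes carry types and whose edges carry labels from $E$. An *$i$-path* is a nonempty path on which every label $(S,A)$ has $i\in S$. Write $v<_iu$ if there is an $i$-path from $u$ to $v$, and define $<_S$ by intersection. The graph is a *witness graph over $X$ of depth $N$* if the following hold.

- **(G1)** Every element of $X$ is a node and has its type from $\mathcal I$. Every other node has a type realized in $\Delta^{\mathcal I}\setminus X$.
- **(G2)** For $e=(S,A)$, a node $u$ has an outgoing $e$-edge iff $\Diamond_SA\in\mathsf{tp}(u)$. This edge is unique, and its target $u\cdot e$ has $A$ in its type.
- **(G3)** If $(S,A)\in E$, $v<_Su$ and $A\in\mathsf{tp}(v)$, then $\Diamond_SA\in\mathsf{tp}(u)$.
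- **(G4)** For every $i$, all $i$-paths have length less than $N$.

The partial operation $u\cdot e$ extends to words $\alpha\in E^*$.

**Lemma 6.** *The nodes of a witness graph over $X$ form the domain of a model of $\mathcal K$ in which each node has its assigned type and individual names are interpreted as in $\mathcal I$.*

*Proof.* Interpret concept names according to the types. Use the relations $<_i$ of the graph, which are well-founded strict orders by (G4). Put $(u,v)$ into a role $r$ if some pair in $r^{\mathcal I}$ has the types of $u$ and $v$.

By induction, a concept in $\mathsf{cl}$ holds at $u$ iff it belongs to $\mathsf{tp}(u)$. For $\Diamond_SA$ this is (G2) and (G3). For $\exists r.C$ it follows from the definition of $r$, since every type of $\mathcal I$ occurs in $X$. Hence all inclusions and assertions hold. ∎

**Lemma 7.** *Let $P=2^{|\mathsf{cl}|+k|X|}$. There is a witness graph over $X$ of depth $(|X|+1)(k+1)(P+1)$ whose nodes are pairs $(x,\alpha)\in X\times E^*$, with $(x,\varepsilon)=x$, and in which $(x,\alpha)\cdot e$, if defined, is $(x,\alpha e)$ or belongs to $X$.*

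*Proof.* The *profile* of $y\in\Delta^{\mathcal I}\setminus X$ consists of its type and the $k$ sets $\{x\in X\mid x<_iy\}$. There are at most $P$ profiles. For each profile $\pi$ and aspect $i$, choose an element $\mathsf{rep}_i(\pi)\notin X$ with profile $\pi$ and least ordinal rank in $<_i$. As in the usual treatment of generalized Büchi conditions, we serve the aspects in turn: a number $s$ is in *phase* $i$ if $\lfloor s/(P+1)\rfloor\equiv i\pmod k$.

Each node $u$ has an *origin* $o(u)\in\Delta^{\mathcal I}$, whose type it takes. Start with the nodes $x\in X$ and $o(x)=x$. Given a node $u=(x,\alpha)$ and $e=(S,A)$ with $\Diamond_SA\in\mathsf{tp}(u)$, choose $y\in A^{\mathcal I}$ with $y<_So(u)$. If $y\in X$, let $u\cdot e=y$. Otherwise let $u\cdot e$ be the new node $(x,\alpha e)$ with origin $\mathsf{rep}_i(\pi)$, where $\pi$ is the profile of $y$ and $i$ is the phase of $|\alpha e|$.

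Conditions (G1) and (G2) hold by construction. Transitivity in $\mathcal I$ and preservation of profiles give two further properties.

1. If $x\in X$ and $x<_iu$ in the graph, then $x<_io(u)$ in $\mathcal I$.
2. Let $(S,A)\in E$, and let an edge from $u$ to $v$ have a label $(S',A')$ with $S\subseteq S'$. If $\mathsf{tp}(v)$ contains $A$ or $\Diamond_SA$, then $\mathsf{tp}(u)$ contains $\Diamond_SA$.

For (G4), consider an $i$-path. By property 1 it visits each node of $X$ at most once. Suppose it has $(k+1)(P+1)$ consecutive nodes outside $X$. Then $P+1$ consecutive ones were created in phase $i$. Their origins have the form $\mathsf{rep}_i(\pi)$ and strictly decreasing $<_i$-ranks. This is impossible with at most $P$ profiles, and the bound follows.

For (G3), let $v=(x,\alpha)<_Su$ and $A\in\mathsf{tp}(v)$. A node outside $X$ has just one incoming edge. So every path to $v$, read backwards, follows the branch from $x$ to $v$ until the path starts or reaches $x$.

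If $u$ lies on this branch and differs from $v$, every path from $u$ to $v$ ends with the segment of the branch between them. That segment is therefore an $i$-path for all $i\in S$, and property 2 gives $\Diamond_SA\in\mathsf{tp}(u)$.

Otherwise, for each $i\in S$ we have $x<_iu$, and all labels on the branch contain $i$. By property 2, $\mathsf{tp}(x)$ contains $A$ or $\Diamond_SA$. By property 1, $x<_So(u)$. Again $\Diamond_SA\in\mathsf{tp}(u)$. ∎

In a witness graph of depth $N$, the *ball* of $u$ is $\{u\cdot\alpha\mid|\alpha|\le N\}$. The number $d=(|E|+1)^N$ bounds the number of words of length at most $N$, and hence the size of every ball.

**Lemma 8.** *Let $\mathcal G$ be a witness graph over $X$ of depth $N$. Let $\mathcal H$ be a finite set of maps from its nodes to a finite set $R$, each of which separates nodes of different types. Suppose that for every node $u$ some $h_u\in\mathcal H$ is injective on the ball of $u$. Then there is a witness graph over $X$ of depth $N$ with at most*
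$$d|X|+\big(|\mathcal H|\,(|R|+1)^d\big)^{N+1}$$
*nodes.*

*Proof.* A *state* is a tuple $(u,g_0,\dots,g_N)$, where $u$ is a node and each $g_j$ is a member of $\mathcal H$ or the identity $\mathsf{id}$. We regard $\mathsf{id}$ as distinct from the members of $\mathcal H$. For $x\in X$ let $s_x=(x,\mathsf{id},\dots,\mathsf{id})$. If $v=u\cdot e$ is defined, the *$e$-successor* of $(u,g_0,\dots,g_N)$ is $s_v$ if $v\in X$, and $(v,h_v,g_0,\dots,g_{N-1})$ otherwise. We consider only states reachable from some $s_x$.

The *description* of a state lists $g_0,\dots,g_N$ and, for all $j,\beta$ with $j+|\beta|\le N$, the value $g_j(u\cdot\beta)$ or the fact that it is undefined. A state containing $\mathsf{id}$ is at most $N$ steps from some $s_x$, so there are at most $d|X|$ of them. The second summand in the statement bounds the number of other descriptions.

The nodes of the new graph are the descriptions, where that of $s_x$ is identified with $x$. Choose a representative state for each description. A description takes the type of the first component of its representative. Its $e$-edge leads to the description of the representative's $e$-successor. Then (G1) and (G2) hold.

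Consider a path $z_0,\dots,z_t$ in the new graph with label word $\alpha$, where $t\le N$. Let $u_j$ be the first component of the representative of $z_j$, and let $g$ be the map $g_0$ of $z_0$. We claim that the map $g_t$ of $z_t$ is $g$ or $\mathsf{id}$, and that
$$g(u_t\cdot\beta)=g(u_0\cdot\alpha\beta)\quad\text{for all }|\beta|\le N-t,\tag{1}$$
where one side is defined iff the other is.

This is trivial for $t=0$. Let $t<N$, and extend the path by an $e$-edge. The $e$-successor of the representative of $z_t$ has first component $u_t\cdot e$, and its map $g_{t+1}$ is $g$ or $\mathsf{id}$. The representative of $z_{t+1}$ has the same description. In either case, $g(u_{t+1}\cdot\beta)=g(u_t\cdot e\beta)$ for $|\beta|\le N-t-1$. The induction hypothesis now proves the claim.

By (1), the word $\alpha$ also labels a path from $u_0$ in $\mathcal G$, which gives (G4). For (G3), let $z<_Sz_0$, witnessed by paths with label words $\alpha_i$, $i\in S$. By (1), all nodes $u_0\cdot\alpha_i$ have the same $g$-value. Since $g$ is $h_{u_0}$ or $\mathsf{id}$, they are one node $v$. This node has the type of $z$ and satisfies $v<_Su_0$, so (G3) is inherited from $\mathcal G$. ∎

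**Lemma 9.** *There is a witness graph over $X$ with at most $F(|X|)$ nodes, where $F(z)$ is triply exponential in a polynomial of $n+z$. For flat inputs one can take $F(z)=2^{2^{\mathrm{poly}(n)}}\cdot z$.*

*Proof.* Take the graph of Lemma 7 and let $N$ be its depth. Map $(x,\alpha)$ to itself if $|\alpha|\le N$. Otherwise map it to the triple of its type, $|\alpha|\bmod(N+1)$, and the last $N$ letters of $\alpha$. A node of the second kind in the ball of $u$ is reached from $u$ without entering $X$. Its image determines its distance from $u$, and then the path from $u$. So this single map is injective on all balls, and Lemma 8 gives the first bound.

Now let the input be flat. By the first bound and Lemma 6 there is a finite model whose elements satisfy (G1). In it, for $u$ in $\Diamond_SA$, choose $u\cdot(S,A)<_Su$ to be a $<_S$-minimal instance of $A$. This yields (G2). It also yields (G3), because the generated orders are contained in those of the model.

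Along an edge labelled $(\{i\},A)$, the number of $\Diamond_i$-concepts in the type drops. Along an edge labelled $([k],A)$ that number does not grow, and the number of $\Diamond_{[k]}$-concepts drops. Thus we have a finite witness graph of depth $N=(|E|+1)^2$, for which $d=2^{\mathrm{poly}(n)}$.

Take a witness graph over $X$ of this depth with the least number $B$ of nodes. We hash its nodes as in color-coding (Alon, Yuster and Zwick 1995). A random map into $[d^2]$ is injective on a given ball with probability above $1/2$. By the union bound, there are $\lfloor\log_2B\rfloor+1$ maps such that each of the $B$ balls is mapped injectively by one of them. Pair each map with $\mathsf{tp}$. Lemma 8 and the minimality of $B$ give
$$B\le d|X|+\big((\log_2B+1)\,c\big)^{N+1},\qquad c=(d^22^{|\mathsf{cl}|}+1)^d.$$
Since $\log_2B+1\le4(N+1)B^{1/(2N+2)}$, we get $B\le d|X|+c'\sqrt B$ with $c'=(4(N+1)c)^{N+1}$. Hence $B\le2d|X|+4c'^2$. ∎

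The next proof follows the threshold and cloning arguments of Lutz and Manière (2024).

**Lemma 10.** *For every minimal model $\mathcal I$ there is a finite minimal model that realizes the same types and gives the same types to individual names. Its size is bounded by a tower of exponentials of height $2^{O(n)}$, and by $2^{2^{\mathrm{poly}(n)}}$ for flat inputs.*

*Proof.* Let $X$ consist of the named elements and one instance of each type. While some type has at least one and at most $F(|X|)$ instances outside $X$, add them all to $X$. This happens at most once per type, so at the end $F(|X|)$ is within the stated bounds.

Lemmas 9 and 6 give a model $\mathcal J$ with at most $F(|X|)$ elements. Every type realized outside $X$ in $\mathcal I$ is realized there more than $F(|X|)$ times. By (G1) we may therefore assume that $X\subseteq\Delta^{\mathcal J}\subseteq\Delta^{\mathcal I}$ and that the two models agree on types.

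Suppose that $\mathcal J'\prec\mathcal J$ is a model. For each $y\in\Delta^{\mathcal I}\setminus\Delta^{\mathcal J}$ choose $\hat y\in X$ with the same type in $\mathcal I$. Add $y$ to $\mathcal J'$, giving it the concept names, role successors and $<_i$-predecessors that $\hat y$ has in $\mathcal J'$. Old elements keep their types and $y$ gets that of $\hat y$, so the result is a model. The label of $y$ in it is
$$\lambda_{\mathcal J'}(\hat y)\subseteq\lambda_{\mathcal J}(\hat y)=\lambda_{\mathcal I}(y).$$
This model is thus strictly preferred to $\mathcal I$, a contradiction. ∎

**Theorem 11.** *For unrestricted knowledge bases, concept satisfiability and the complements of subsumption and instance checking are in $\mathsf{Tower}$. For flat inputs they are in $\mathsf{NExp^{NExp}}$.*

*Proof.* The first claim follows from Lemma 10 by exhaustive search.

For flat inputs, guess in binary the number of elements with each label. Guess also which individual names coincide and what their labels are. This takes exponentially many bits and determines a labelled domain up to isomorphism. Ask the oracle two questions:

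- Is there a model with exactly this labelling that witnesses the required property?
- Is there a model with the same domain and individuals, and a strictly smaller labelling?

Each can be answered by guessing a model, in time exponential in the length of the question. Accept iff the answers are yes and no, respectively. ∎

**Theorem 12.** *Consistency is $\mathsf{ExpTime}$-complete, also for unrestricted knowledge bases.*

*Proof.* Hardness is inherited from $\mathcal{ALC}$. If $\mathcal K$ has a model, it has a finite one by Lemmas 9 and 6, and hence a minimal one. So it suffices to decide whether a model exists.

A *candidate* is a subset of $\mathsf{cl}$ that respects the Boolean connectives, the definition of $\mathbf T_S$ and the inclusions of $\mathcal K$. Call $t'$ an *$r$-successor* of $t$ if $C\in t'$ implies $\exists r.C\in t$ for all $\exists r.C\in\mathsf{cl}$. Call $t'$ an *$S$-successor* of $t$ if $\Diamond_{S'}A\in t$ whenever $(S',A)\in E$, $S'\subseteq S$, and $t'$ contains $A$ or $\Diamond_{S'}A$. A set $U$ of candidates is *stable* if

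- for $\exists r.C\in t\in U$, some $r$-successor of $t$ in $U$ contains $C$; and
- for each $i$ there is a linear order on $U$ such that, for $\Diamond_SA\in t\in U$, some $S$-successor of $t$ in $U$ contains $A$ and, if $i\in S$, precedes $t$.

The largest stable set is computable in exponential time. Repeatedly delete the candidates that lack a role successor, and those that are never placed when one of the linear orders is built greedily. The types of any model form a stable set: order them by the least $<_i$-rank of an instance.

We accept iff the individual names can be assigned members of the largest stable set $U\neq\emptyset$ so that concept assertions hold and role assertions connect successors. This is clearly necessary.

Conversely, build a forest with a root for each individual name and each member of $U$. At a node whose depth is in phase $i$, with phases of length $|U|+1$, choose the children as the $i$-th linear order prescribes. No $i$-path crosses a whole phase $i$, so the generated orders are well-founded. Paths in a forest are unique, so the definition of $S$-successors gives (G3). Let each role $r$ connect all pairs of nodes whose candidates are $r$-successors. As in Lemma 6, the result is a model. ∎

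### 4.2 Lower Bound.

Both reductions use an intermediate language that can forbid predecessors and detect superfluous elements. From now on all concepts are role-free. A classical concept is *positive* if it is false at an element that belongs to no concept name.

**Definition 13 (Specifications).** A *specification* $\sigma$ over $k$ aspects consists of the following, where $X,Y$ are positive and $D$ is classical:

- inclusions $X\sqsubseteq D$, demands $X\sqsubseteq\Diamond_SY$, and at least one assertion $X(b)$;
- *prohibitions* $X\sqsubseteq\neg\Diamond_SY$;
- a set of positive *watched* concepts, always understood to include the left-hand sides of the prohibitions;
- a *test* $\varphi$, which is a Boolean combination of concepts $\Diamond_SY$.

A model of $\sigma$ satisfies the statements in the first two items. It *passes* if $\varphi$ can be made true at a new element, by giving that element a $<_i$-downward closed set of predecessors for each $i$. A *variant* of a model is a model with the same domain, orders and individuals, and the same extensions of all watched concepts and all concepts $Y$ of prohibitions.

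The next lemma is a form of the saturation technique of Eiter and Gottlob (1995).

**Lemma 14.** *From $\sigma$ one can compute in polynomial time a role-free knowledge base $\mathcal K$ in the ordinary syntax, a set $\mathcal L$ and a concept name $\mathsf{Flag}$ with these properties.*

*(a) If $\mathsf{Flag}$ is satisfiable, then $\sigma$ has a model none of whose variants passes.*

*(b) Suppose that $\sigma$ has a finite model $\mathcal I_0$ in which $<_{[k]}$ is empty, and that no model $\mathcal J_0$ with $W^{\mathcal J_0}\subseteq W^{\mathcal I_0}$ for all watched $W$ passes. Then $\mathsf{Flag}$ is satisfiable.*

*Proof.* The knowledge base contains the inclusions, demands and assertions of $\sigma$. With fresh concept names, it also contains the following, for each watched $W$ and each prohibition $\pi=(X\sqsubseteq\neg\Diamond_SY)$:
$$W\sqsubseteq\Diamond_{[k]}M_W,\qquad Y\sqsubseteq Y_\pi,\qquad \mathsf{Err}_\pi\sqsubseteq X,\qquad\mathsf{Err}_\pi\sqsubseteq\Diamond_SY,$$
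$$\mathsf{Flag}\sqsubseteq\Diamond_{[k]}\mathsf{Full},\qquad\mathsf{Full}\sqsubseteq M_W,\qquad\mathsf{Full}\sqsubseteq Y_\pi.$$
The set $\mathcal L$ consists of the pairs $([k],M_W)$, $(S,Y_\pi)$ and $([k],\mathsf{Full})$.

For a fresh individual $a$, assert that $a$ is in no concept name of $\sigma$ or $\mathcal L$. Assert also $\mathbf T_i(\mathsf{Root})(a)$ for all $i$, and
$$\Big(\mathsf{Flag}\sqcup\varphi\sqcup\bigsqcup\nolimits_\pi\Diamond_1\mathsf{Err}_\pi\Big)(a).\tag{2}$$
In (2), each $\Diamond_SY$ is written as $\neg\mathbf T_S(\mathsf{Root}\sqcup Y)$, which is equivalent to it at $a$. The element $a$ satisfies no positive concept of $\sigma$. Deleting it from a model of $\mathcal K$ therefore preserves the inclusions, demands and assertions of $\sigma$.

(a) Let $\mathcal I$ be a minimal model with $\mathsf{Flag}^{\mathcal I}\ne\emptyset$. Then $a$ is in $\mathsf{Flag}$, since otherwise emptying $\mathsf{Flag}$ and $\mathsf{Full}$ gives a preferred model. So $\lambda_{\mathcal I}(a)=\mathcal L$. Let $\mathcal I_0$ be $\mathcal I$ without $a$.

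Suppose that $\mathcal I_0$ violates a prohibition $\pi$ at some $x$, or that it is a model of $\sigma$ with a variant that passes. We modify $\mathcal I$. Remove $a$ from all orders, let $\mathsf{Root}=\{a\}$, and empty $\mathsf{Flag}$, $\mathsf{Full}$ and all error concepts. In the first case, put $x$ into $\mathsf{Err}_\pi$, and place $x$ and its $<_1$-predecessors below $a$ in $<_1$. In the second case, interpret the names of $\sigma$ as in the variant, and give $a$ predecessors that make $\varphi$ true.

Either way we obtain a model of $\mathcal K$. No label has grown, and $a$ has lost $([k],\mathsf{Full})$. This contradicts minimality.

(b) Extend $\mathcal I_0$ as follows. For each watched $W$ and each $x\in W^{\mathcal I_0}$, add a private instance of $M_W$ below $x$ in every order, and close the orders transitively. Add $a$ as the only instance of $\mathsf{Root}$ and $\mathsf{Flag}$. Below $a$ in every order, add one element that belongs to all names of $\mathcal L$. Put the instances of $Y$ into $Y_\pi$, and leave the error concepts empty. This gives a finite model $\mathcal I$ of $\mathcal K$.

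Since $<_{[k]}$ is empty in $\mathcal I_0$, an element $x\ne a$ has $([k],M_W)$ in its label only if $x\in W^{\mathcal I_0}$. Moreover, for each prohibition $\pi$, no $x\in X^{\mathcal I_0}$ has $(S,Y_\pi)$ in its label.

Take a minimal model $\mathcal J\preceq\mathcal I$. By these two facts, $W^{\mathcal J}\subseteq W^{\mathcal I_0}$ for all watched $W$, and $\mathcal J$ satisfies all prohibitions. So the error concepts are empty in $\mathcal J$. Also, $\mathcal J$ without $a$ is a model of $\sigma$ that does not pass, so $\varphi$ fails at $a$. By (2), $a\in\mathsf{Flag}^{\mathcal J}$. ∎

The proof also shows that $\mathsf{Flag}$ is unsatisfiable iff $\neg\mathsf{Flag}(a)$ is entailed. Lower bounds obtained from the lemma thus carry over to the complements of instance checking and subsumption.

Below, an *automaton* is a nondeterministic finite automaton with the letters written on its states. State $s$ carries the letter $\Theta(s)$, and $s\to s'$ denotes a transition. The automaton accepts the words spelled by paths from an initial to a final state.

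#### Three aspects.

Let $n_0=1$ and $n_{\ell+1}=2^{n_\ell}$. We are given $h\ge1$ in unary and a deterministic Turing machine $\mathfrak M$ that, started on the blank tape, halts in fewer than $n_h/2$ steps. By hardwiring the input, every problem in $\mathsf{Tower}$ reduces elementarily to the question whether $\mathfrak M$ accepts.

We build *cells* at levels $0,\dots,h+1$. A cell stores a word in the sets of cells of the previous level that lie below it. Two words are compared by forbidding a common predecessor in two orders. The third order lets us collect the letters of a word while the other two check that no position is skipped.

**Values.** For $1\le\ell\le h+1$ we define an alphabet $\Gamma_\ell$, a length-preserving function $f_\ell$ on $\Gamma_\ell^+$, and *legal*, *first* and *last* words.

- For $\ell\le h$, let $\Gamma_\ell=\{0,1\}$. All words are legal, and $f_\ell$ adds one modulo $2^{|w|}$, least significant bit first. The first words are $0\cdots0$ and the last words are $1\cdots1$.
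- $\Gamma_{h+1}$ is the alphabet of configurations of $\mathfrak M$, with blank $0$. Let $\gamma$ compute the next symbol at a tape position from the three symbols around it. Put $f_{h+1}(w)_m=\gamma(w_{m-2},w_{m-1},w_m)$, where $w_{-2}=w_{-1}=0$. A first word is the initial head symbol followed by blanks. A word is last if it contains the accepting state, and legal if it does not contain the rejecting state.

The *values* of level $\ell\ge1$ are the legal words of length $n_{\ell-1}$. Level 0 has one value, which is both first and last. For $\ell\le h$ we identify the values with $0,\dots,n_\ell-1$.

An *orbit* is a sequence of values $v_0,\dots,v_r$ in which $v_0$ is first, $v_{m+1}=f_\ell(v_m)$, and exactly $v_r$ is last. Its members are necessarily distinct. For $\ell\le h$ the orbit is $0,\dots,n_\ell-1$. At level $h+1$, the $t$-th iterate of the first word is the configuration at time $t$, shifted right by $t$. The head stays within positions $0,\dots,2t$, so an orbit exists iff $\mathfrak M$ accepts.

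**Cells.** A *track* is a triple $(i,j,\delta)$ with distinct $i,j\in[3]$ and $\delta\in\{0,1\}$. A *tag* of level $\ell\le h$ is a pair of a track and a letter from $\Gamma_{\ell+1}$. Level $h+1$ has a single tag.

For each level $\ell$ and tag $\theta$ there is a concept name $C_{\ell,\theta}$, and these names are declared pairwise disjoint. Write $C_\ell$ for their union at level $\ell$, and $\mathsf{Tr}_\ell(\tau)$ for the union of those with track $\tau$. We use two further names $\mathsf{First}$ and $\mathsf{Last}$, with $C_0\sqsubseteq\mathsf{First}\sqcap\mathsf{Last}$. The letter $\beta$ ranges over the four conjunctions that fix the truth values of both.

For $w\in\Gamma_\ell^+$ and $i\in[3]$, let $\mathsf{code}_i(w)$ be the word whose $m$-th letter is the set of the following tags of level $\ell-1$, for all $j\ne i$ and $\delta\in\{0,1\}$:
$$\big((i,j,\delta),\,w_m\big),\qquad\text{and}\qquad\big((j,i,\delta),\,b\big)\ \text{ for all } b\ne f_\ell^{\,\delta}(w)_m.$$
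For words of equal length this gives
$$w=f_\ell^{\,\delta}(w')\iff\text{at no position do }\mathsf{code}_i(w)\text{ and }\mathsf{code}_j(w')\text{ share a tag with track }(i,j,\delta).\tag{3}$$
Let $R_{\ell,i,\beta}$ be the set of words $\mathsf{code}_i(w)$ such that $w$ is legal and $\beta$ correctly says whether $w$ is first and whether it is last. It has an automaton of polynomial size, which remembers a carry or the last three letters, and two flags.

**Chains.** Take an aspect $i$, a level $\ell$, and an automaton for a language $R$ whose letters are nonempty sets of tags of level $\ell$. For $j\ne i$ let $j'$ be the third aspect. Introduce fresh names $N_{s,j}$ for all states $s$ and all $j\neq i$, with these statements:
$$\begin{aligned}
N_{s,j}\sqcap\beta&\sqsubseteq\Diamond_{ij}(C_{\ell,\theta}\sqcap\beta)&&\text{for }\theta\in\Theta(s),&&(4)\\
N_{s,j}\sqcap\neg\mathsf{Last}&\sqsubseteq\Diamond_{ij'}\textstyle\bigsqcup_{s\to s'}N_{s',j'},&&&&(5)\\
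N_{s,j}&\sqsubseteq\neg\mathsf{Last}&&\text{for non-final }s,&&(6)\\
N_{s,j}&\sqsubseteq\neg\Diamond_{jj'}\mathsf{Tr}_{\ell-1}(j',j,1)&&\text{if }\ell\ge1.&&(7)
\end{aligned}$$
Let $\mathsf{Chain}(i,\ell,R)$ be the conjunction of $\mathsf{First}$ with the union of the $N_{s,j}$ for initial $s$.

**The specification.** Besides the statements above for all chains that it mentions, $\sigma$ contains, for $1\le\ell\le h+1$ and all $i\ne j$ and $\beta$,
$$C_\ell\sqcap\beta\sqsubseteq\Diamond_i\,\mathsf{Chain}(i,\ell-1,R_{\ell,i,\beta}),\tag{8}$$
$$C_\ell\sqsubseteq\neg\Diamond_{ij}\mathsf{Tr}_{\ell-1}(i,j,0).\tag{9}$$
For each $\ell\le h+1$ it asserts $\mathsf{Chain}(1,\ell,R_\ell)(b_\ell)$. Here $R_\ell$ consists of the nonempty words in which every letter is the set of all tags of level $\ell$.

The names $C_{\ell,\theta}$ are watched. With a fresh name $G$, the test is the disjunction, over $\ell\le h$ and all tags $\theta$ of level $\ell$, of
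$$\Diamond_1(C_{\ell,\theta}\sqcap G)\sqcap\Diamond_2(C_{\ell,\theta}\sqcap\neg G)\sqcap\neg\Diamond_{12}\mathsf{Tr}_{\ell-1}(1,2,0).$$
The last conjunct is omitted for $\ell=0$. The size of $\sigma$ is polynomial in $h$ and $|\mathfrak M|$.

Consider a model of $\sigma$. Cells $p,q$ of level $\ell\ge1$ are *separated on* $(i,j,\delta)$ if no instance $z$ of $\mathsf{Tr}_{\ell-1}(i,j,\delta)$ satisfies both $z<_ip$ and $z<_jq$. Level $\ell$ is *sound* if its cells $p$ have values $\mathsf{val}(p)$ such that

- $\mathsf{First}$ and $\mathsf{Last}$ hold exactly at the cells with a first and a last value, respectively; and
- for $\ell\ge1$, if $p,q$ are separated on $(i,j,\delta)$, then $\mathsf{val}(p)=f_\ell^{\,\delta}(\mathsf{val}(q))$, and for $\delta=0$ the converse also holds.

A sound level is *exact* if it has exactly one cell for each tag and value. Level 0 is always sound.

**Lemma 15.** *Let level $\ell$ be sound and let $y$ be an instance of $\mathsf{Chain}(i,\ell,R)$. Then level $\ell$ has an orbit $v_0,\dots,v_r$. Moreover, $R$ contains a word $\Theta_0\cdots\Theta_r$ such that, for all $m$ and $\theta\in\Theta_m$, some cell of level $\ell$ with tag $\theta$ and value $v_m$ is below $y$ in $<_i$.*

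*Proof.* Starting from $y_0=y$, follow witnesses $y_1,y_2,\dots$ for (5) until $\mathsf{Last}$ holds. Choose witnesses for (4) at $y_m$, and call them the cells of $y_m$. All of them are below $y$ in $<_i$. The cells of $y_0$ have the first value $v_0$.

Suppose that the cells of $y_m\in N_{s,j}$ have value $v_m$. By (4), $y_m$ is in $\mathsf{Last}$ iff $v_m$ is last. If it is not, take a cell $q$ of $y_m$ and any cell $p$ of $y_{m+1}$. Then $q<_jy_m$ and $p<_{j'}y_{m+1}<_{j'}y_m$. By (7), $p,q$ are separated on $(j',j,1)$, so $\mathsf{val}(p)=f_\ell(v_m)$.

All the $v_m$ are values and hence legal. Since $\mathfrak M$ halts, iterating $f_\ell$ from $v_0$ reaches a last or an illegal word at every level. So the sequence ends with a last value, and by (6) it ends in a final state. ∎

**Lemma 16.** *If level $\ell-1$ is exact, then level $\ell$ is sound.*

*Proof.* By exactness, a word $\mathsf{code}_i(w)$ of length $n_{\ell-1}$ denotes a set of cells: for each $m$, those with value $m$ and a tag in its $m$-th letter. Let $p$ be a cell of level $\ell$. By (8) and Lemma 15 there are values $w^1,w^2,w^3$ such that $\mathsf{code}_i(w^i)$ lies below $p$ in $<_i$. They agree with $p$ on being first and last. By (9) and (3) they are equal; call this value $\mathsf{val}(p)$. By (3), separation on $(i,j,\delta)$ implies the required equation.

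Conversely, let $p,q$ both have value $w$, and let $z$ be an instance of $\mathsf{Tr}_{\ell-1}(i,j,0)$. By exactness, $z$ belongs to $\mathsf{code}_i(w)$ or to $\mathsf{code}_j(w)$. In the first case $z<_iq$, so (9) excludes $z<_jq$. In the second case $z<_jp$, so (9) excludes $z<_ip$. Hence $p,q$ are separated. ∎

**Lemma 17.** *In the knowledge base obtained from $\sigma$, $\mathsf{Flag}$ is satisfiable iff $\mathfrak M$ accepts.*

*Proof.* ($\Rightarrow$) Take the model given by Lemma 14(a). Suppose that a level $\ell\le h$ is sound. By Lemma 15, applied to $b_\ell$, it has a cell for each tag and value. If distinct cells $p,q$ had the same tag and value, the variant with $G=\{p\}$ would pass: place the new element above $p$ in $<_1$ and above $q$ in $<_2$. So level $\ell$ is exact, and level $\ell+1$ is sound by Lemma 16. By induction, level $h+1$ is sound. Lemma 15, applied to $b_{h+1}$, gives an orbit, so $\mathfrak M$ accepts.

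($\Leftarrow$) We apply Lemma 14(b). The model $\mathcal I_0$ has one cell for each level, tag and value in the orbit. For each cell $p$ of level $\ell\ge1$ and each $i$, it has a private chain over level $\ell-1$ that follows an accepting run on $\mathsf{code}_i(\mathsf{val}(p))$. It also has a chain for $R_\ell$ starting at each $b_\ell$.

In a chain $y_0,\dots,y_r$ for aspect $i$ with run $s_0,\dots,s_r$, the element $y_m$ is in $N_{s_m,j_m}$, where $j_m$ alternates between the other two aspects. The names $\mathsf{First}$ and $\mathsf{Last}$ hold at the two ends of each chain and at the appropriate cells. We draw edges, labelled with sets of aspects, as follows:

- an edge $\{i\}$ from a cell to the start of its chain for $i$;
- an edge $\{i,j_{m+1}\}$ from $y_m$ to $y_{m+1}$;
- an edge $\{i,j_m\}$ from $y_m$ to each cell of the chain's level with value $v_m$ and a tag in $\Theta(s_m)$.

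This graph is acyclic. Let $v<_iu$ if there is an $i$-path from $u$ to $v$. All inclusions, demands and assertions hold.

The cells of level $\ell-1$ that are $<_i$-below a cell $p$ of level $\ell$ are exactly those of $\mathsf{code}_i(\mathsf{val}(p))$. By (3), this gives (9). Next consider $y_m$ in a chain over level $\ell$, and let $j=j_m$. Its edges containing $j$ lead only to cells with value $v_m$. Its only edge containing $j'$, if any, leads to $y_{m+1}$, whose edges containing $j'$ lead only to cells with value $v_{m+1}$. By (3), this gives (7).

We check that $<_{123}$ is empty. A chain element has at most one incoming edge, and that edge omits an aspect. So suppose that $z<_{123}x$, where $z$ is a cell of level $\ell$. The element $x$ is not in a chain over level $\ell$, because $z$ would then have two different values. So for every $i$, an $i$-path from $x$ to $z$ passes through a cell of level $\ell+1$, and $z$ belongs to some $\mathsf{code}_i(w)$. The track of $z$ would then mention all three aspects, which is impossible.

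Finally, let $\mathcal J_0$ be a model whose watched concepts are contained in those of $\mathcal I_0$. For $\ell\le h$ it has at most $n_\ell$ cells of level $\ell$ with each tag. If level $\ell$ is sound, Lemma 15 for $b_\ell$ shows that all $n_\ell$ values occur with each tag, so the level is exact. By Lemma 16 and induction, all levels up to $h$ are exact. Passing would require two distinct cells with the same level, tag and value. So $\mathcal J_0$ does not pass. ∎

**Theorem 18.** *With three aspects, concept satisfiability is $\mathsf{Tower}$-hard, even without roles.* ∎

#### Two aspects.

A *domino system* has a set $D$ of tiles, horizontal and vertical compatibility relations, and subsets $D^x\subseteq D$ for $x\in\{\triangleright,0,1,\triangleleft\}$. A tiling *begins with* a word $u$ if its tile at $(m,0)$ is in $D^{u_m}$ for all $m<|u|$. We reduce from the following problem.

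> Given $n\ge 2$ in unary and domino systems $D_1,D_2$, let $g=2^{2^n}$. Is there a word $u\in\triangleright\{0,1\}^*\triangleleft$ of length $2^n$ such that $D_1$ has, and $D_2$ has not, a tiling of the torus $\mathbb Z_g^2$ that begins with $u$?

This problem is $\mathsf{NExp^{NExp}}$-hard. Let $u$ encode a run of the oracle machine, with its queries and answers. One nondeterministic machine verifies that the run accepts and that all positive answers are correct. A second verifies that some negative answer is wrong. With enough padding in $u$, both need time and space well below $g$. The standard encoding of computations by torus tilings (Börger, Grädel and Gurevich 1997, Section 6.1) turns them into $D_1$ and $D_2$.

**Codes.** Write $v\in\mathbb Z_g^2$ as a word of length $2^n$ over $\{0,1\}^2$, least significant bits first. Its *color* is $v\bmod4\in\mathbb Z_4^2$. A *step* is one of the vectors $0,\pm e_1,\pm e_2$. A track is now a pair of a color and a step, and a tag is a pair of a track and a letter. For $v$ of color $c$, and with $\delta$ ranging over the steps, define
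$$\mathsf{code}_1(v)_m=\{((c-\delta,\delta),v_m)\},\qquad\mathsf{code}_2(v)_m=\{((c,\delta),b)\mid b\ne(v+\delta)_m\}.$$
Let $v$ have color $c+\delta$ and $v'$ have color $c$. The steps are distinct modulo 4, so $(c,\delta)$ is the only track common to $\mathsf{code}_1(v)$ and $\mathsf{code}_2(v')$. Moreover,
$$v=v'+\delta\iff\text{at no position do }\mathsf{code}_1(v)\text{ and }\mathsf{code}_2(v')\text{ share a tag}.\tag{10}$$
The definition makes sense for words of any length at least two. The $i$-th codes of the words of color $c$ form a fixed regular language $R_{i,c}$.

**Cells and trees.** We use pairwise disjoint names $C_\theta$ for *cells*, $P_c$ for *points* and $V_c$ for *walkers*. Let $C$ be the union of all $C_\theta$, and $\mathsf{Tr}(\tau)$ the union of those with track $\tau$. Names $B_1,\dots,B_n$ give each element an *address* below $2^n$, most significant bit first. We add the prohibition $C\sqsubseteq\neg\Diamond_1C$.

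Chains are replaced by binary trees, as in Ladner (1977). For an aspect $i$ and an automaton for a language $R$, we introduce fresh names and the following statements, for all states and all $d<n$:
$$\begin{aligned}
&N^d_{s,s'}\sqsubseteq\textstyle\bigsqcup_{t\to t'}N^d_{s,t,t',s'},\\
&N^d_{s,t,t',s'}\sqsubseteq\Diamond_i(N^{d+1}_{s,t}\sqcap Z_{d+1}),&&N^d_{s,t,t',s'}\sqsubseteq\Diamond_i(N^{d+1}_{t',s'}\sqcap O_{d+1}),\\
&Z_{d+1}\sqsubseteq\neg\Diamond_i(C\sqcap B_{d+1}),&&O_{d+1}\sqsubseteq\neg\Diamond_i(C\sqcap\neg B_{d+1}),\\
&N^n_{s,s'}\sqsubseteq\bot\quad(s\ne s'),&&N^n_{s,s}\sqsubseteq\Diamond_iC_\theta\quad(\theta\in\Theta(s)).
\end{aligned}$$
Let $\mathsf{Tree}(i,R)$ be the union of the $N^0_{s,s'}$ with $s$ initial and $s'$ final.

Following witnesses from an instance $y$ of this concept gives a tree whose leaves spell a word $\Theta_0\cdots\Theta_{2^n-1}\in R$. By transitivity and the prohibitions, the cells below the $m$-th leaf have address $m$. So for all $m$ and $\theta\in\Theta_m$, some cell with tag $\theta$ and address $m$ is $<_i$-below $y$.

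We assert $\mathsf{Tree}(1,R_{\mathrm{all}})(b_0)$, where $R_{\mathrm{all}}$ consists of the nonempty words in which every letter is the set of all tags. Thus every model has a cell for each tag and address.

**Points and walkers.** Let $j(c)$ be 1 or 2 according to the parity of the sum of the coordinates of $c$. For all $c$, $i\in\{1,2\}$ and $\delta\in\{e_1,e_2\}$, add
$$\begin{aligned}
&P_c\sqsubseteq\Diamond_i\mathsf{Tree}(i,R_{i,c}),&&P_c\sqsubseteq\neg\Diamond_{12}C,\\
&V_c\sqsubseteq\Diamond_{j(c)}P_c,\qquad V_c\sqsubseteq\Diamond_{j(c+\delta)}V_{c+\delta},\qquad&&V_c\sqsubseteq\neg\Diamond_{12}C.
\end{aligned}$$
Each tile is a concept name, and distinct tiles of the same system are disjoint. Let $t^\delta$ be the union of the tiles that may follow $t$ in direction $\delta$. Add
$$V_c\sqcap t\sqsubseteq\Diamond_{j(c)}(P_c\sqcap t),\qquad V_c\sqcap t\sqsubseteq\Diamond_{j(c+\delta)}(V_{c+\delta}\sqcap t^\delta).\tag{11}$$

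**The word $u$.** Let $\mathsf{Min}$ and $\mathsf{Max}$ describe the addresses $0$ and $2^n-1$. Let $\mathsf{Inc}_d$ say that bit $d$ of the next address, modulo $2^n$, is 1. Inclusions state that each instance of a name $\mathsf{Row}$ belongs to exactly one of $U_\triangleright,U_0,U_1,U_\triangleleft$. They also state that this is $U_\triangleright$ iff $\mathsf{Min}$ holds, and $U_\triangleleft$ iff $\mathsf{Max}$ holds. With $c'=c+e_1$ and $\nu\in\{1,2\}$, add
$$\begin{aligned}
\mathsf{Row}\sqcap V_c\sqcap\mathsf{Inc}_d&\sqsubseteq\neg\Diamond_{j(c')}(\mathsf{Row}\sqcap\neg B_d),\\
\mathsf{Row}\sqcap V_c\sqcap\neg\mathsf{Inc}_d&\sqsubseteq\neg\Diamond_{j(c')}(\mathsf{Row}\sqcap B_d),\\
\mathsf{Init}_\nu\sqcap V_c\sqcap\neg\mathsf{Max}&\sqsubseteq\Diamond_{j(c')}(\mathsf{Init}_\nu\sqcap V_{c'}),
\end{aligned}$$
together with $\mathsf{Init}_\nu\sqsubseteq\mathsf{Row}$ and $\mathsf{Init}_\nu\sqcap U_x\sqsubseteq\bigsqcup D_\nu^x$. Let $\mathsf{Start}_\nu=\mathsf{Init}_\nu\sqcap V_0\sqcap\mathsf{Min}$, and assert $\mathsf{Start}_1(b_1)$.

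We watch all $C_\theta$, $P_c$, $\mathsf{Row}\sqcap B_d$, $\mathsf{Row}\sqcap\neg B_d$ and $\mathsf{Row}\sqcap U_x$. The test is the disjunction, over all $\theta$ and $c$, of

- **(T1)** $\Diamond_1(C_\theta\sqcap G)\sqcap\Diamond_1(C_\theta\sqcap\neg G)$, conjoined with $\neg\big(\Diamond_1(C\sqcap B_d)\sqcap\Diamond_1(C\sqcap\neg B_d)\big)$ for all $d$;
- **(T2)** $\Diamond_1(P_c\sqcap G)\sqcap\Diamond_2(P_c\sqcap\neg G)\sqcap\neg\Diamond_{12}\mathsf{Tr}(c,0)$;
- **(T3)** $\Diamond_1\mathsf{Start}_2$.

Call this specification $\sigma'$. It is computable in polynomial time.

**Lemma 19.** *Consider a model of $\sigma'$ with exactly one cell for each tag and address. Its points and walkers have values in $\mathbb Z_g^2$ with these properties.*

*(i) Every value is taken by a point, and the points in $P_c$ have values of color $c$.*

*(ii) Points $p,q\in P_c$ have the same value iff no instance $z$ of $\mathsf{Tr}(c,0)$ satisfies both $z<_1p$ and $z<_2q$.*

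*(iii) If $y\in V_c$, $y'\in V_{c+\delta}$ and $y'<_{j(c+\delta)}y$, where $\delta\in\{e_1,e_2\}$, then $\mathsf{val}(y')=\mathsf{val}(y)+\delta$.*

*(iv) Suppose that no two points have the same value. Then each instance of $\mathsf{Start}_\nu$ starts a sequence of $\mathsf{Init}_\nu$-walkers with addresses $0,\dots,2^n-1$, and $D_\nu$ has a tiling that begins with the word they spell.*

*Proof.* As in Lemma 16, a code denotes a set of cells. The trees below $p\in P_c$ provide $v^1,v^2$ of color $c$ with $\mathsf{code}_i(v^i)$ below $p$ in $<_i$. By the prohibition at $p$ and (10), $v^1=v^2$; call this $\mathsf{val}(p)$. Every cell with track $(c,0)$ lies in one of the two codes of $\mathsf{val}(p)$. So (ii) follows from (10) and the last paragraph of the proof of Lemma 16.

Call $q\in P_c$ a point *of* $y\in V_c$ if $q<_{j(c)}y$. Every walker has one. Let $y,y'$ be as in (iii), let $q$ be a point of $y$, and let $p$ be a point of $y'$. Then $q$ and $p$ are below $y$ in different orders. The prohibition at $y$ and (10), applied with $\delta$ or $-\delta$, give $\mathsf{val}(p)=\mathsf{val}(q)+\delta$. Since such a $y'$ always exists, all points of $y$ have the same value, which we call $\mathsf{val}(y)$. This proves (iii). Following witnesses from $b_1$ reaches every value, which proves (i).

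For (iv), the statements about $\mathsf{Row}$ and $\mathsf{Init}_\nu$ give the sequence, and by (iii) its values advance by $e_1$. By (11), a walker with a tile of $D_\nu$ shares it with the unique point of the same value. The walker also has successors in both directions with compatible tiles. So every value is taken by such a walker, and the tiles on the points form a tiling. A translation moves the start of the sequence to the origin. ∎

**Lemma 20.** *In the knowledge base obtained from $\sigma'$, $\mathsf{Flag}$ is satisfiable iff the tiling instance is positive.*

*Proof.* ($\Rightarrow$) Take the model given by Lemma 14(a). No two cells have the same tag and address. Otherwise a variant would pass by (T1), since no cell is $<_1$-below another. Hence Lemma 19 applies. By its parts (i) and (ii), and by (T2), no two points have the same value. By part (iv), the sequence starting at $b_1$ spells a word $u$ with which a tiling of $D_1$ begins.

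Suppose that a tiling of $D_2$ also begins with $u$. Translate it so that it starts at $\mathsf{val}(b_1)$. Reinterpret the tiles of $D_2$ by giving each point and walker the tile at its value. Reinterpret $\mathsf{Init}_2$ as the sequence starting at $b_1$. By Lemma 19(iii) the result is a variant. It passes by (T3), a contradiction.

($\Rightarrow$ is proved; we turn to $\Leftarrow$.) Let $u$ be a solution. The model $\mathcal I_0$ has one cell for each tag and address, and one point and one walker for each value. It has a private tree for each code of each point, and a tree at $b_0$. Points and walkers carry a tiling of $D_1$ that begins with $u$. For $m<2^n$, the walker at $(m,0)$ has address $m$ and belongs to $\mathsf{Row}$, $\mathsf{Init}_1$ and $U_{u_m}$. The first of these is $b_1$. The names $G$ and $\mathsf{Init}_2$ and the tiles of $D_2$ are empty.

The orders are generated by the edges to the evident witnesses of the demands. Consecutive edges between walkers have different aspects, so each order is acyclic.

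All edges into a given tree node, point or walker have the same aspect. So only a cell can be $<_{12}$-below another element, which must then be a point or a walker. But the cells below a point or walker are given by codes that are disjoint by (10). Thus $<_{12}$ is empty. The only walkers below a walker are its two successors, so the prohibitions for $\mathsf{Row}$ hold. Those for trees and cells hold by construction.

Let $\mathcal J_0$ be a model whose watched concepts are contained in those of $\mathcal I_0$. It has at most $2^n$ cells with each tag, hence exactly one for each tag and address. It has at most $g^2$ points, hence exactly one for each value by Lemma 19(i). So it passes neither by (T1) nor, by Lemma 19(ii), by (T2).

Each instance of $\mathsf{Row}$ in $\mathcal J_0$ has the same address and letter as in $\mathcal I_0$. Passing by (T3) would therefore give, by Lemma 19(iv), a tiling of $D_2$ that begins with $u$. So $\mathcal J_0$ does not pass, and Lemma 14(b) applies. ∎

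**Theorem 21.** *With two aspects, concept satisfiability is $\mathsf{NExp^{NExp}}$-hard, even without roles.* ∎

Theorems 11, 18 and 21 give the classification.

**Corollary 22.** *In $\mathcal{ALC}{+}\mathbf T^\cap_{\min}$, concept satisfiability is $\mathsf{NExp^{NExp}}$-complete for $k=2$, and for flat inputs with $k$ part of the input. It is $\mathsf{Tower}$-complete for every fixed $k\ge3$, and with $k$ part of the input. Subsumption and instance checking are complete for the complementary classes. All of this also holds for role-free and for unrestricted knowledge bases.*

A $\mathsf{Tower}$-hard problem is not elementary. So for $k\ge3$ there is no elementary reduction to concept satisfiability in $\mathcal{ALC}{+}\mathbf T^+_{\min}$ or in concept-circumscribed $\mathcal{ALC}$.

The reduction also yields a result about circumscription itself. Classical reasoning in $\mathcal{ALC}$ with transitive roles and role conjunction is in $\mathsf{ExpTime}$ (Glimm and Kazakov 2008).

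**Corollary 23.** *In $\mathcal{ALC}$ with three transitive roles and role conjunction, concept satisfiability for concept-circumscribed knowledge bases is $\mathsf{Tower}$-hard, even without fixed predicates or priorities.*

*Proof.* In the knowledge base of Lemma 17, write each $\Diamond_SY$ directly as $\exists\rho_S.Y$, where $\rho_S$ is the conjunction of transitive roles $r_i$, $i\in S$. Drop the assertions about $\mathsf{Root}$. For each $(S,A)\in\mathcal L$, minimize a fresh name defined as $\exists\rho_S.A$, and let everything else vary.

The only semantic change is that the relations need not be irreflexive or well-founded. Lemmas 14–17 rely on these properties of a given model only to express $\Diamond_S$ through $\mathbf T_S$. Their proofs therefore apply unchanged. ∎

## 5 Conclusions

We have determined the complexity of reasoning when the preference orders of $\mathcal{ALC}{+}\mathbf T^+_{\min}$ may be intersected. The number of aspects, which does not affect the complexity of that logic from two on, now matters. With one global combination, witnesses can be chosen so that descending paths in each order have polynomial length, and doubly exponential models suffice. With three overlapping combinations, one path can traverse an entire minimized set, and each such set can force an exponentially larger one. The global combination alone thus keeps reasoning elementary for any number of aspects.

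Two variants remain open. The first requires every typicality concept of the knowledge base to be minimized. Our upper bounds cover this case, but our lower bounds use the freedom to choose $\mathcal L$. The second requires the orders to be modular, as in Gliozzi (2016) and Giordano and Theseider Dupré (2020). Neither our unravelling nor our intended models preserve modularity, so the results above do not apply to it.
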